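# Learning Causal Structures Against the Wind: A Reversal Threshold for Acyclic Models of Climate Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs learned from climate fields have no ground truth, and a recent proposal is to score them by their agreement with the wind. We ask whether the best-fitting acyclic graph should follow the wind at all, even when the data are generated by wind transport. We study an advected and diffused tracer whose forcing is modulated by a hidden dynamic process. For a fast zonal wind, we optimize the population likelihood over all DAGs, all invariant monotone mechanisms and all noise laws, and we locate a reversal threshold up to logarithmic factors. Below it, almost all edges along the wind point downwind. Above it, almost all point **upwind**, although the fit is nearly perfect. For a nearly conserved tracer in the plane, the reversal occurs when the variance ratio of the forcing passes the grid Péclet number. For linear mechanisms, including maximum-likelihood LiNGAM, strong modulation reverses the graph under essentially any wind field and any positive diffusion and damping.

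## 1 Introduction

Wind carries heat from place to place, so one expects a causal graph over a temperature field to point along the wind. Fu et al. (2026) turn this expectation into a benchmark. Their method, CaDRe, recovers a hidden process $z_t$ that modulates the noise and uses the modulation to orient a directed acyclic graph (DAG) over the observed field $x_t$. They then report the fraction of wind-directed edges recovered, called WTPR.

Identifiability results of this kind assume that the true graph is acyclic (Monti et al., 2020; Reizinger et al., 2023; Montagna & Locatello, 2026). A transported field violates this assumption, because diffusion couples neighbors in both directions. When advection dominates, the violation looks harmless: the best DAG should keep the strong downwind edges and drop the weak ones.

There is, however, a second option. On a line with unit wind, diffusivity $\kappa$ and forcing $s_j$, the balance at cell $j$ is
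$$(1+\kappa)(x_j-x_{j-1})+\kappa(x_j-x_{j+1})=s_j .$$
A DAG can solve each equation for $x_j$ after discarding the feedback from $x_{j+1}$. It can also solve each equation for $x_{j-1}$ and discard nothing. The first choice points downwind and mixes the noise sources, at a cost that grows with the modulation. The second points upwind and pays only a Jacobian factor.

We prove that this competition decides the global optimum, for nonparametric mechanisms under a zonal wind (Theorem 3.2) and for strongly modulated linear models under general winds (Theorem 3.5). Thus the variability that makes an acyclic model identifiable can also reverse it.

## 2 Problem Setup

**Technical Notations.** The cells form a periodic grid $V=(\mathbb Z/m\mathbb Z)^n$, with $n\in\{1,2\}$, $m\ge5$ and $d=|V|$. The set $N[j]$ consists of $j$ and its $2n$ neighbors. The wind is a continuous vector field $u$ on the unit torus, and $u_j=u(j/m)$. The *upwind neighbor* of $j$ is $j^-=j-v$, where $v\in\{\pm e_1,\dots,\pm e_n\}$ maximizes $u_j\cdot v$, with ties broken arbitrarily. The letters $c,C$ denote positive absolute constants. Limits in $m$ are taken with all other parameters fixed.

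**Data Generating Process.** Fix a diffusivity $\kappa>0$ and a damping rate $\lambda>0$. The standard upwind discretization of transport is
$$(Ax)_j=\lambda x_j+\sum_{v}\big(\kappa+(u_j\cdot v)_+\big)(x_j-x_{j-v}).$$
At each time the field is in equilibrium with its forcing:
$$Ax_t=s_t,\qquad s_{t,j}=\sigma_{t,j}\,\epsilon_{t,j},\qquad \sigma_{t,j}=e^{z_{t,j}}. \tag{1}$$
The hidden process $z_t$ is stationary with uniform marginal on $[0,K]^V$. The $\epsilon_{t,j}$ are independent standard Gaussians, independent of that process. We call $\Gamma=e^K$ the *dynamic range*, drop the time index, and write $P_z$ for the law of $x$ given $z$.

Solving row $j$ for $x_j$ gives structural equations of the form used by Fu et al., apart from the cycles. The strongest direct cause of $x_j$ is $x_{j^-}$.

**Fitted Models.** An *acyclic model* consists of a DAG and Borel mechanisms
$$x_i=\hat g_i(x_{\mathrm{pa}(i)},\hat s_i),$$
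each strictly increasing in $\hat s_i$. Given $z$, the noises $\hat s_i$ are independent with arbitrary laws. The model is *linear* if its equations are $Wx=\hat s$, where $W$ has unit diagonal and its off-diagonal support is the DAG.

We give the learner the true $z$, which is the best that latent recovery can achieve. If $\hat P_z$ is the model's law of $x$, its excess negative log-likelihood per cell is
$$\mathcal L=d^{-1}\,\mathbb E\,\mathrm{KL}(P_z\,\|\,\hat P_z).$$
A sequence of models indexed by $m$ is *near-optimal* in a class if its loss is within $o(1)$ of the infimum over that class.

The hidden state acts through the noise laws only. Some such invariance is necessary. If mechanisms could depend freely on $z$, sequential Gaussian regression would give zero loss in every causal order, and the likelihood would orient nothing.

**Wind Scores.** Let $f_{\rm down}$ be the fraction of cells $j$ for which the DAG contains $j^-\to j$. This is the WTPR. Let $f_{\rm up}$ be the fraction for which it contains $j\to j^-$, and put $f_0=1-f_{\rm down}-f_{\rm up}$.

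## 3 Orientation Theory

**Overview of Theory.** Lemma 3.1 bounds the loss of a causal order from below, uniformly over mechanisms. Comparing this bound with two explicit models gives the threshold in Theorem 3.2. For general winds, a topological count (Lemma 3.4) leads to Theorem 3.5. Complete proofs are in Appendix A.

### 3.1 Nonparametric Orientation under a Zonal Wind

Fix a topological order $\prec$ of the fitted DAG, and let $S_i=\{l:l\prec i\}$. By the chain rule, $\mathrm{KL}(P_z\|\hat P_z)=\sum_i\ell_i(z)$, where $\ell_i(z)$ is the expected divergence between the true and fitted laws of $x_i$ given $x_{S_i}$. Put $\ell_i=\mathbb E\,\ell_i(z)$. The share of source $k$ revealed by a set of cells $S$ is
$$\rho_k(S)=1-\mathrm{Var}_z(s_k\mid x_S)/\sigma_k^2 .$$

**Lemma 3.1 (Cost of Split Information).** *Let $\eta=1/20$. For any cells $i,k$, put $\beta=\rho_k(S_i)$ and $\nu=\rho_k(S_i\cup\{i\})-\beta$. Every acyclic model satisfies*
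$$\ell_i\ \ge\ c\,\mathbb E\big[\beta\,\nu\,\mathbf 1\{z_k\le K-\eta\}\big].$$

A model therefore pays whenever a source is revealed partly before a step and partly at that step, however flexible its mechanisms are.

**Theorem 3.2 (Reversal Threshold).** *Let the data follow (1), and assume:*

- *A1 (Zonal Wind): $u\equiv e_1$.*
- *A2 (Dominant Advection): $\lambda,\kappa\le1/100$.*
- *A3 (Nontrivial Modulation): $K\ge1/10$.*

*Define*
$$\Delta=\lambda+2(n-1)\kappa,\qquad R=\Gamma^2\kappa^2/\Delta .$$
*Then every near-optimal sequence of acyclic models satisfies*
$$\limsup_{m\to\infty}\,(1-f_{\rm down})\le C\,(K^8R)^{1/3},\qquad 
\limsup_{m\to\infty}\,(1-f_{\rm up})\le C\,K^8\Big(\Delta+\frac1R\Big),$$
*and $\limsup_m\mathcal L\le\min(\Delta,\,14\Gamma^2\kappa^2)$. The same holds within the linear class.*

**Discussion on Assumptions.** A1 aligns the wind with the grid and fixes the time unit, so that $\mathrm{Pe}=1/\kappa$ is the grid Péclet number. Under A2, every downwind coupling is over a hundred times its feedback. A3 asks only for a dynamic range of about $1.11$. The quantity $\Delta$ is the rate at which tracer leaves its streamline.

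**Proof Sketch and Contributions.** Solving each balance equation for its upwind cell costs at most $\Delta$. Predicting the weak neighbors from upstream values costs at most $14\Gamma^2\kappa^2$. The main work is to exclude all other orders and all nonlinear mechanisms. Up to powers of $K$, Lemma 3.1 charges $\min(1,\Gamma^2\kappa^2)$ for each downwind edge, and order $\Delta$ per cell for any positive density of upwind edges.

**Corollary 3.3.** *Under A1–A3, take near-optimal models and let $m\to\infty$ first.*

1. *In the plane, let $\lambda\le\kappa$ and $\Gamma^2=\mathrm{Pe}^{\theta}$, with $\theta>0$ fixed. As $\mathrm{Pe}\to\infty$, we have $f_{\rm down}\to1$ if $\theta<1$, and $f_{\rm up}\to1$ if $\theta>1$.*
2. *On a ring, fix $K$ and any $\kappa>0$, however small. As $\lambda\to0$, we have $f_{\rm up}\to1$.*

*In each case $\mathcal L\to0$.*

Indeed, in the first case $R\asymp\mathrm{Pe}^{\theta-1}$, $\Delta\asymp1/\mathrm{Pe}$ and $K\asymp\log\mathrm{Pe}$. In the second, $\Delta=\lambda$. An almost perfect fit is thus compatible with a WTPR near zero.

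### 3.2 Linear Orientation under General Winds

For a total order $\prec$, let $\pi(j)$ be the last cell of $N[j]$. An acyclic model that keeps equation $j$ intact must solve it for $x_{\pi(j)}$. The physical choice is $\pi(j)=j$, and we call such a cell a *peak*.

**Lemma 3.4 (Few Peaks).** *For $n=2$ and any total order, the number of peaks is at most $|V\setminus\pi(V)|$.*

**Theorem 3.5 (Reversal under Strong Modulation).** *Let $n=2$, let $\lambda,\kappa>0$ be arbitrary, and assume:*

- *A4 (Unique Upwind Neighbor): the two components of $u$ have different absolute values almost everywhere.*

*For each $K$, take any near-optimal sequence of linear acyclic models. Then*
$$\lim_{K\to\infty}\ \liminf_{m\to\infty}\ f_{\rm up}=1 .$$
*The conclusion also holds when $z$ is withheld, so that linear acyclic models with independent noises are fitted in KL divergence to the marginal law of $x$.*

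The last setting is population maximum likelihood for LiNGAM (Shimizu et al., 2006), with unrestricted noise densities. A4 allows shear, gyres and arbitrarily slow winds.

**Proof Sketch.** As $K$ grows, mixing two sources becomes arbitrarily expensive. Almost every fitted equation must therefore be close to one true equation. Lemma 3.4 then shows that almost none is solved for its own cell. Among the four remaining choices, the likelihood prefers the largest coefficient, which belongs to the upwind neighbor.

## 4 Implications for Estimation

**The wind remains identifiable.** Let $W$ range over all invertible matrices. By the usual nonstationary ICA argument (Pham & Cardoso, 2001), zero loss is attainable exactly when its rows are scaled and permuted rows of $A$. Each row of $A$ has its largest absolute entry on the diagonal, which resolves the permutation. Its next largest entry is at the upwind neighbor. Fitting without acyclicity and pruning afterwards therefore recovers the wind graph, while imposing acyclicity during the fit can reverse it.

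**Spatial masks need not help.** The comparison models in our proofs have at most $2n$ parents per cell, all within distance two. Both theorems hold unchanged under any mask that permits such edges. These models are built on cut strips or small squares, so they do not rely on closed streamlines.

**Wind agreement does not measure success on the objective.** In the reversed regime, an exact optimizer has WTPR near zero, and a high WTPR implies that the likelihood has not been maximized.

## 5 Related Work

The closest algebraic idea is due to Lacerda et al. (2008). They show that permuting the equations of a cyclic linear model gives an equivalent model, possibly with reversed cycles (see also Sharifian et al., 2025). Solving an elliptic stencil for an outer cell is the classical marching method (Roache, 1995). Our upwind model uses this device. The new point is that the acyclic likelihood selects its direction over every other order, and that there is a threshold for this selection.

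Whittle (1954) studied unilateral representations of bilateral Gaussian fields, and Weiss (1975) studied the irreversibility of non-Gaussian linear processes. Hyvärinen & Smith (2013) extend pairwise likelihood ratios to cyclic models. Schultheiss & Bühlmann (2023) obtain wrong directions from Gaussian scoring under misspecification, whereas our noise laws are unrestricted.

Jalaldoust et al. (2025) observe that an invariant bijective mechanism makes the conditionals at different parent values simultaneously isomorphic across environments. Lemma 3.1 turns the monotone case of this principle into a dimension-free bound on the loss. Their results, like those of Montagna & Locatello (2026), concern data that some DAG fits exactly.

Ebert-Uphoff & Deng (2015) introduced a periodic advection–diffusion testbed for causal discovery, and Nichol et al. (2026) also evaluate on transport simulations. In the former, contemporaneous edges are generally left undirected. We know of no earlier theorem on the direction that a best-fitting DAG gives to those edges.

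## 6 Conclusion, Limitation, and Future Work

The best acyclic description of a wind-driven field can run against the wind, even with unlimited data and a perfectly recovered hidden process.

**Limitation and future work.** Our results concern global population optima on large grids, with one hidden scale per cell. They do not cover sparsity penalties, stability constraints or local optimization, and so do not predict a particular CaDRe run. The constants in Theorem 3.2 are large, so it gives a scaling law and no usable numerical cutoff. We do not know whether Theorem 3.5 extends to nonparametric mechanisms.

## Appendix A. Theorem Proofs

### A.1 Notation and Preliminaries

The matrix $A$ has nonpositive off-diagonal entries and row sums $\lambda$. By the Neumann series, $G=A^{-1}$ is entrywise nonnegative, has row sums $1/\lambda$, and satisfies $G_{kk}\ge1/A_{kk}$. Also $\det A>0$.

Let $h$ denote differential entropy, and put $h_0=h(s_j\mid z)$, which does not depend on $j$. A linear acyclic model has $\det W=1$. Its best noise laws are the true laws of its residuals given $z$. With these laws,
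$$d\,\mathcal L=\log\det A+\sum_i\big[h((Wx)_i\mid z)-h_0\big]. \tag{2}$$
Since $\mathrm{Var}_z(x_i)\le\Gamma^2/\lambda^2$, a root contributes at most $K+\log(1/\lambda)$ to the sum.

### A.2 Proof of Lemma 3.1

Fix $z$ with $z_k\le K-\eta$, and obtain $z'$ by adding $\eta$ to $z_k$. Put $T=e^{2\eta}-1\in(0,1)$. We may assume $\beta>0$.

Let $\varepsilon=(\varepsilon_l)$ be the standardized innovations of $x$ in the order $\prec$ under $P_z$, regarded as fixed linear functions of $x$. Then $\varepsilon=Q\,(s_j/\sigma_j)_j$ for an orthogonal matrix $Q$. If $q$ is its $k$th column, then
$$\beta=\sum_{l\prec i}q_l^2,\qquad \nu=q_i^2=Q_{ik}^2. \tag{3}$$
The covariance of $\varepsilon$ is $I$ under $P_z$ and $I+Tqq^\top$ under $P_{z'}$.

Write $y=x_{S_i}$ and $\xi=\beta^{-1/2}\sum_{l\prec i}q_l\varepsilon_l$. Given $y$, the variable $\varepsilon_i$ is standard Gaussian under $P_z$. Under $P_{z'}$ it has law
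$$\mathcal N\Big(\frac{Tq_i\sqrt\beta}{1+T\beta}\,\xi,\ 1+\frac{T\nu}{1+T\beta}\Big).$$
Draw $X$ and $X'$ independently from the laws of $x_i$ given $y$ under $P_z$ and $P_{z'}$. For fixed $y$, $\varepsilon_i$ is increasing in $x_i$. With $\Phi$ the Gaussian distribution function, this gives
$$\Pr(X'>X)=\Phi(\gamma\xi),\qquad \gamma=\frac{Tq_i\sqrt\beta}{(1+T\beta)\sqrt{2+T\nu/(1+T\beta)}}.$$
Note that $T^2\beta\nu/12\le\gamma^2\le1$.

In the fitted model, both draws pass through the same strictly increasing map. The corresponding probability is therefore a constant $U$ that does not depend on $y$. The difference $|\Phi(\gamma\xi)-U|$ is at most the sum of the two total variation distances between true and fitted conditionals. Pinsker's inequality gives
$$(\Phi(\gamma\xi)-U)^2\le \mathrm{KL}_z(y)+\mathrm{KL}_{z'}(y),$$
where the terms on the right are the two conditional divergences.

The density of $y$ under $P_{z'}$ is at least $(1+T\beta)^{-1/2}\ge2^{-1/2}$ times its density under $P_z$. Integrating under $P_z$, where $\xi$ is standard Gaussian, we get
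$$\ell_i(z)+\sqrt2\,\ell_i(z')\ge\mathrm{Var}\,\Phi(\gamma\xi)\ge\mathrm{Cov}(\Phi(\gamma\xi),\xi)^2=\frac{\gamma^2}{2\pi(1+\gamma^2)}\ge c\,\beta\nu .$$
Now integrate over $\{z_k\le K-\eta\}$. The shift $z\mapsto z'$ preserves volume and stays in the cube, so the left side integrates to at most $(1+\sqrt2)\ell_i$. ∎

### A.3 Proof of Theorem 3.2

Here $k^\pm=k\pm e_1$, and $m$ is large. Row $k$ of $A$ has diagonal entry $1+\lambda+2n\kappa$, entry $-(1+\kappa)$ at $k^-$, and entry $-\kappa$ at each other neighbor. Every column has squared norm at most $3$. A *meridian* is the set of cells with a given first coordinate.

**Step 1: Estimates for the field.** The Fourier symbol of $A$ is
$$a(\omega)=1-e^{-\mathrm i\omega_1}+\mu(\omega),\qquad \mu(\omega)=\lambda+\kappa\sum_{l=1}^n(2-2\cos\omega_l)\in[\lambda,\,0.09].$$
Thus $\mathrm{Re}\,a\ge\mu$ and $|a|\ge|1-e^{-\mathrm i\omega_1}|$. Write $\langle\cdot\rangle$ for the average over grid frequencies.

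For $t>0$, put $D=1+2\kappa+t$ and $\chi=\tfrac12\big(D+\sqrt{D^2-4\kappa(1+\kappa)}\big)>1+\kappa$. The factorization
$$D-(1+\kappa)e^{-\mathrm i\omega}-\kappa e^{\mathrm i\omega}=\chi\Big(1-\frac{1+\kappa}{\chi}e^{-\mathrm i\omega}\Big)\Big(1-\frac\kappa\chi e^{\mathrm i\omega}\Big)$$
shows that the mean log-modulus of the left side over the circle is $F(t)=\log\chi$. We have $F(0+)=\log(1+\kappa)$ and $F'(t)=(D^2-4\kappa(1+\kappa))^{-1/2}<1$. Take $t=\lambda$ for $n=1$. For $n=2$, take $t=\lambda+\kappa(2-2\cos\omega_2)$ and average over $\omega_2$. In both cases
$$\lim_m d^{-1}\log\det A\le\log(1+\kappa)+\Delta. \tag{4}$$

The sum of $G_{k'k}$ over the meridian of $k$ is the average of $1/a$ over $\omega_1$, with $\omega_2=0$ if $n=2$. It converges to $F'(\lambda)<1$. Since $G\ge0$ and $G_{kk}\ge1/A_{kk}$, for large $m$ we have
$$0.9\le G_{kk}\le1,\qquad 0\le G_{k'k}\le0.1\quad\text{for other }k'\text{ on the meridian of }k. \tag{5}$$
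Hence $\langle\mu/|a|^2\rangle\le\langle\mathrm{Re}(1/a)\rangle=G_{kk}\le1$.

At $z=0$, a linear form in $x$ with multiplier $\varphi$ has variance $\langle|\varphi|^2/|a|^2\rangle$. It follows that
$$\begin{gathered}
\mathrm{Var}_0(x_k-x_{k^-})\le1,\qquad \mathrm{Var}_0(s_k-x_k+x_{k^-})\le0.09,\\
\mathrm{Var}_0(x_k)\le1/\lambda,\qquad \mathrm{Var}_0(x_k-x_{k+re_2})\le r^2/\kappa\quad(n=2).
\end{gathered}\tag{6}$$
For general $z$, these bounds hold after multiplication by $\Gamma^2$.

**Step 2: An upwind model.** Represent first coordinates by $1,\dots,m$. For each $i$ with $i_1\le m-2$, solve equation $i^+$ for $x_i$. Make the other cells roots. Edges decrease the first coordinate, so the graph is acyclic. Each non-root has residual $-s_{i^+}/(1+\kappa)$, and the roots form a fraction $2/m$. By (2) and (4), this model has $\limsup\mathcal L\le\Delta$.

**Step 3: A downwind model.** Define
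$$(\tilde Ax)_j=(Ax)_j+\kappa\sum_{l\in N[j]\setminus\{j,j^-\}}(x_l-x_{l^-}).$$
This row involves only $x_j$, with coefficient $\tilde a=A_{jj}-\kappa$, and cells on the preceding meridian. Use the rows of $\tilde A/\tilde a$ for $j_1\ge2$, and make the first meridian roots. This model is acyclic.

We have $\tilde A=\tilde a(I-P)$, where $P\ge0$ has row sums below one. Since $\log\det(I-P)=-\sum_{r\ge1}\mathrm{tr}(P^r)/r\le0$, we get $\det\tilde A\le\tilde a^{\,d}$.

Also $\tilde A=(I+B)A$, where $B$ is a convolution whose symbol has modulus at most $3\kappa$. The inequality $\log|1+\zeta|\ge\mathrm{Re}\,\zeta-|\zeta|^2$ for $|\zeta|\le1/2$ gives
$$d^{-1}\log\det A\le\log\tilde a-B_{jj}+9\kappa^2 .$$
By Parseval's identity, $\mathrm{Var}_z(\tilde Ax)_j\le\sigma_j^2(1+2B_{jj}+9\kappa^2\Gamma^2)$. Each non-root therefore contributes at most $B_{jj}+\tfrac92\kappa^2\Gamma^2-\log\tilde a$ to the sum in (2). So this model has $\limsup\mathcal L\le14\Gamma^2\kappa^2$.

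Both models are linear. Every near-optimal sequence in either class thus satisfies
$$\limsup_m\mathcal L\le\min(\Delta,\,14\Gamma^2\kappa^2). \tag{7}$$

**Step 4: Tools for the lower bounds.** Now fix any acyclic model. Call a set of cells *hot* if $z_j\in[K-2\eta,K-\eta]$ throughout it. A given set of at most eight cells is hot with probability at least $(\eta/K)^8$. Hot cells satisfy $0.8\,\Gamma^2\le\sigma_j^2\le\Gamma^2$.

The number $\rho_k(S)$ is the largest squared correlation of $s_k$ with a linear form in $x_S$. Writing that form as $b^\top s=b^\top Ax$ gives
$$\rho_k(S)=\frac{\sigma_k^2}{\sigma_k^2+w},\qquad w=\inf\Big\{\sum_{j\ne k}b_j^2\sigma_j^2:\ b_k=1,\ (b^\top A)_l=0\ \text{ for all }l\notin S\Big\}, \tag{8}$$
with $\inf\emptyset=\infty$. The quantity $w$ does not depend on $z_k$, and $w(z)\le\Gamma^2w(0)$.

If $i\in N[k]\setminus S$, the constraint at $i$ and Cauchy–Schwarz give $A_{ki}^2\le3\sum_{j\in N[i]\setminus\{k\}}b_j^2$. Consequently
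$$w\ge A_{ki}^2\,\Gamma^2/4\qquad\text{when }N[i]\setminus\{k\}\text{ is hot}. \tag{9}$$

**Step 5: Missing edges are costly.** Suppose $k$ and $k^-$ are not adjacent in the DAG. Let $i$ be the later of the two, and put $S=S_i\setminus\{k,k^-\}$. The fitted conditional of $x_i$ depends only on $x_S$. Hence
$$\ell_i(z)\ge I_z(x_k;x_{k^-}\mid x_S)\ge\varrho^2/2,$$
where $\varrho$ is the partial correlation of the pair given $x_S$.

Let $v_\pm=\mathrm{Var}_z(x_k\pm x_{k^-}\mid x_S)$, and suppose $N[k]\cup N[k^-]$ is hot. By (6), $v_-\le\Gamma^2$. Let $\Omega$ be the $2\times2$ block of the precision matrix on $\{k,k^-\}$. Conditioning on all other cells can only decrease $v_+$, so
$$v_+\ge\mathbf 1^\top\Omega^{-1}\mathbf 1\ge\frac4{\mathbf 1^\top\Omega\mathbf 1}=\frac4{\sum_j(A_{jk}+A_{jk^-})^2/\sigma_j^2}\ge1.5\,\Gamma^2 .$$
The last inequality uses $\sum_j(A_{jk}+A_{jk^-})^2\le1.04^2+1.01^2+0.04^2+5\cdot0.01^2<2.11$.

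Thus $\varrho\ge(v_+-v_-)/(v_++v_-)\ge1/5$, and $\ell_i\ge cK^{-8}$. Each $i$ is charged at most twice, so
$$f_0\le CK^8\mathcal L. \tag{10}$$

**Step 6: The cost of upwind edges.** Suppose $k\prec i=k^-$ and $N[i]$ is hot. Use $\beta,\nu$ from Lemma 3.1. Equations (8) and (9) give $\beta\le0.8$. Since $S_i\cup\{i\}$ contains $k$ and $k^-$, (6) gives $\beta+\nu\ge1-0.09/0.8\ge0.88$. Hence $\nu\ge0.08$.

Since $k\in S_i$, (5) and (6) give
$$\beta\ge G_{kk}^2\sigma_k^2/\mathrm{Var}_z(x_k)\ge\lambda/2.$$
Lemma 3.1 yields $\ell_i\ge cK^{-8}\lambda$. Summing over these $i$,
$$\lambda f_{\rm up}\le CK^8\mathcal L. \tag{11}$$

For $n=2$, suppose that some $k'=k\pm re_2\ne k$ also precedes $i$. Using the form $x_k-x_{k'}$ instead gives $\beta\ge\kappa/(2r^2)$, and so $\ell_i\ge cK^{-8}\kappa/r^2$.

Consider a meridian with $p\ge2$ cells satisfying $k\prec k^-$. Their cyclic gaps $r_1,\dots,r_p$ sum to $m$. Name each consecutive pair $k,k'$ so that $(k')^-\prec k^-$. Then both $k$ and $k'$ precede $k^-$, and the last bound applies at $i=k^-$. Each $i$ is charged at most twice.

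By convexity, $\sum_l r_l^{-2}\ge p^3/m^2$. The meridian therefore accounts for a loss of at least $cK^{-8}\kappa(p^3-1)/m^2$, a bound that is trivial when $p\le1$. Summing over meridians and using convexity again gives
$$\kappa\,(f_{\rm up}^3-m^{-3})\le CK^8\mathcal L\qquad(n=2). \tag{12}$$

**Step 7: The cost of downwind edges.** The source $s_k$ is a function of $x_{N[k]}$, so $\beta+\nu=1$ at the step $i=\pi(k)$. Call $k$ *leaked* if $\rho_k(S_{\pi(k)})\ge1/2$ at $z=0$. By (6), $k$ is leaked whenever $\pi(k)\notin\{k,k^-\}$.

We claim that $k^-\prec k$ forces $k$ or $k^+$ to be leaked. Suppose neither is. Then $\pi(k)=k$, so $k^+\prec k$, and hence $\pi(k^+)=k$ too. By (3) at $z=0$, both $Q_{kk}^2$ and $Q_{kk^+}^2$ exceed $1/2$. This contradicts the orthogonality of $Q$. There are therefore at least $d\,f_{\rm down}/2$ leaked cells.

Fix a leaked $k$, put $i=\pi(k)$, and suppose $N[i]\setminus\{k\}$ is hot. Apply (8) with $S=S_i$. Leakage means $w(0)\le1$, so with (9),
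$$\kappa^2\Gamma^2/4\le w\le\Gamma^2 .$$
Put $\zeta=\min\{\tfrac12\log\max(w,1),\,K-2\eta\}$. Given the other coordinates, $z_k$ lies in $[\zeta,\zeta+\eta]\subset[0,K-\eta]$ with probability $\eta/K$. On that event, $\sigma_k^2$ is within a factor $e^{4\eta}$ of $\max(w,1)$. Hence
$$\beta\nu=\frac{\sigma_k^2w}{(\sigma_k^2+w)^2}\ge\frac14\min\Big(\frac w{\sigma_k^2},\frac{\sigma_k^2}w\Big)\ge\frac{\min(1,\Gamma^2\kappa^2)}{20}.$$
Apply Lemma 3.1. Each $i$ equals $\pi(k)$ for at most five cells $k$, so
$$\min(1,\Gamma^2\kappa^2)\,f_{\rm down}\le CK^8\mathcal L. \tag{13}$$

**Step 8: Conclusion.** By (7), (11) and (12), $\limsup f_{\rm up}^3\le CK^8R$. Since $\Delta\le1$, (7) and (10) also give $\limsup f_0^3\le\limsup f_0\le CK^8R$. This proves the bound on $1-f_{\rm down}=f_0+f_{\rm up}$.

By (7), (10) and (13),
$$\limsup\,(f_0+f_{\rm down})\le\frac{CK^8\Delta}{\min(1,\Gamma^2\kappa^2)}\le CK^8\Big(\Delta+\frac1R\Big).$$
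This is the bound on $1-f_{\rm up}$. ∎

### A.4 Proof of Lemma 3.4

Let $H$ be the number of peaks and $D=|V\setminus\pi(V)|$. For each non-peak in $\pi(V)$, choose one preimage and join the two cells. That preimage is an earlier non-peak. The chosen edges partition the non-peaks into increasing grid paths, on which each cell is followed by its image under $\pi$. The paths start exactly at the cells outside $\pi(V)$, so there are $D$ of them.

The four neighbors of a peak $j$ are non-peaks, and they lie on different paths. Indeed, if a neighbor $l'$ came after a neighbor $l$ on one path, we would have $l'\succeq\pi(l)\succeq j\succ l'$.

Contract each path and keep only the edges incident to peaks. The result is a simple bipartite graph in the torus, with $H+D$ vertices and $4H$ edges. By Euler's formula, such a graph has at most twice as many edges as vertices. Thus $4H\le2(H+D)$, that is, $H\le D$. ∎

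### A.5 Proof of Theorem 3.5

When $z$ is withheld, drop the conditioning on $z$ from the entropies in (2) and in the definitions below. Identity (2) and the bound for roots remain valid, because the $s_j$ are then independent and identically distributed.

**Step 1: Mixing sources is expensive.** For a unit vector $b$, put $\psi(b)=h(b^\top s\mid z)-h_0$. Let $\delta=e^{-K/12}$, with $K$ large. We claim that $\psi\ge0$, and that
$$\max_jb_j^2\le1-\delta^2\quad\Longrightarrow\quad\psi(b)\ge K/12-\log K-C. \tag{14}$$

When $z$ is given, $\psi(b)=\tfrac12\mathbb E\log\sum_jb_j^2\sigma_j^2-K/2$. This is concave in the weights $b_j^2$ and vanishes at the vertices of the simplex, so it is nonnegative. For $\delta^2<1/2$, the polytope of weights in (14) has as vertices the permutations of $(1-\delta^2,\delta^2,0,\dots,0)$. At each of them,
$$\psi\ge\log\delta+\mathbb E\max(z_1,z_2)-K/2=K/12 ,$$
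where $z_1,z_2$ are two distinct coordinates of $z$.

When $z$ is withheld, $\psi\ge0$ follows from the entropy power inequality $e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y)}$ for independent $X,Y$ (Stam, 1959). Since conditioning reduces entropy, withholding $z$ lowers $\psi$ by at most
$$I(s_j;z_j)=h(z_j+\log|\epsilon_j|)-h(\log|\epsilon_j|)\le\log K+C.$$
The last step is the Gaussian upper bound on entropy. This proves the claim.

**Step 2: A comparison model.** Put $\alpha_i=\kappa+\|u_i\|_\infty$ and
$$X_i=h((Wx)_i\mid z)-h_0+\log\alpha_i .$$
By (2), minimizing the loss amounts to minimizing $\sum_iX_i$.

Fix $\epsilon>0$. By continuity and A4, there are finitely many disjoint closed axis-parallel squares, of total area at least $1-\epsilon$, on each of which a single direction $v$ strictly maximizes $u\cdot v$. Whenever $N[j]/m$ lies in one square, solve equation $j$ for $x_{j^-}$. Make all other cells roots.

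Edges stay inside one square and decrease the coordinate along $v$, so this model is acyclic. A non-root $i=j^-$ has $X_i=\log(\alpha_i/\alpha_j)=o(1)$, uniformly in $i$. The roots form a fraction at most $\epsilon+o(1)$, and their $X_i$ are bounded above independently of $m$ and $\epsilon$. As $\epsilon$ is arbitrary, every near-optimal sequence satisfies
$$\sum_iX_i\le o(d). \tag{15}$$

**Step 3: Classifying the fitted equations.** Write row $i$ of $W$ as a positive multiple of $b^\top A$, where $b$ is a unit vector. Since $W_{ii}=1$,
$$X_i=\psi(b)+\log\frac{\alpha_i}{(b^\top A)_i}. \tag{16}$$
Let $\Lambda$ bound the column norms of $A$, uniformly in $m$. Put $L=\log(\Lambda/\kappa)\ge0$ and $\tau=2\delta\Lambda/\kappa$. Take $K$ large enough that $\tau<1$. Every row satisfies $X_i\ge\psi(b)-L$.

Call row $i$ *pure with source $j$* if $b_j^2>1-\delta^2$. Then $b$ is within $2\delta$ of a signed coordinate vector, so
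$$\big|\,|(b^\top A)_l|-|A_{jl}|\,\big|\le\tau\kappa\quad\text{for all }l. \tag{17}$$
Since $|A_{jl}|\ge\kappa$ on $N[j]$, every cell of $N[j]\setminus\{i\}$ is a parent of $i$.

Call the row *good* if it is pure and $i\in N[j]$. A good row has $i=\pi(j)$. Call all other rows *bad*.

A row that is not pure satisfies (14). A pure bad row has $X_i\ge\log(1/\tau)$, by (16) and (17). So for large $K$, independently of $m$, every bad row has $X_i\ge L+2$.

Define on the unit torus the continuous function
$$\vartheta=\log\frac{\kappa+\max(|u\cdot e_1|,|u\cdot e_2|)}{\kappa+\min(|u\cdot e_1|,|u\cdot e_2|)},$$
which is positive almost everywhere by A4. By (16), (17) and the uniform continuity of $u$, the good rows are of three kinds:

- *Central*, if $i=j$. Then $i$ is a peak and $X_i\ge-L$.
- *Upwind*, if $i=j^-$. Then $X_i\ge-\tau-o(1)$.
- *Other*. Then $X_i\ge\vartheta(i/m)-\tau-o(1)$.

**Step 4: Counting.** Every cell outside $\pi(V)$ has a bad row. Lemma 3.4 therefore gives $n_{\rm central}\le n_{\rm bad}$. Summing the bounds of Step 3 and using (15),
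$$n_{\rm bad}+n_{\rm central}+\sum_{i\ \rm other}\vartheta(i/m)\le(\tau+o(1))\,d .$$
For any $\epsilon\in(0,1)$, the set $\{\vartheta\le\epsilon\}$ is closed, so its upper grid density is at most its area. The limiting fraction of rows that are not upwind is thus at most $\tau/\epsilon+\mathrm{Area}\{\vartheta\le\epsilon\}$.

An upwind row with source $j$ supplies the edge $j\to j^-$. Distinct upwind rows have distinct sources. Hence
$$\limsup_m\,(1-f_{\rm up})\le\tau/\epsilon+\mathrm{Area}\{\vartheta\le\epsilon\}.$$
Let $K\to\infty$, so that $\tau\to0$, and then let $\epsilon\to0$. ∎
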